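\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\def\eps{\varepsilon}
\newcommand{\lv}[1]{{[#1]}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Cholesky fill-in for a singularly perturbed problem on a uniform mesh:
a short proof by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nhan and Madden on the size of the
entries in the Cholesky factor of the five-point matrix of a singularly
perturbed reaction-diffusion problem. As in their work, the mesh is uniform,
the ordering is lexicographic and the arithmetic is exact. Each column of the
factor is read off from the solution of a discrete Dirichlet problem, which
lies between two barrier functions. No induction over the elimination is
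needed. The resulting upper and lower bounds are explicit, and hold for all
values of the perturbation and discretisation parameters. They also show that
the constants in the theorem must, in general, depend on the level of fill.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our model problem is the reaction-diffusion equation
\begin{equation}\label{eq:pde}
-\eps^2\Delta u+b(x,y)u=f(x,y)\quad\text{in }\Omega=(0,1)^2,
\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
with $\eps>0$ and $0<\beta^2\le b(x,y)\le B$. Central differences on a uniform
mesh of width $h=1/N$ give, after multiplication by $h^2$, a matrix with stencil
\begin{equation}\label{eq:stencil}
A=\begin{pmatrix}
&-\eps^2&\\
-\eps^2&4\eps^2+h^2b&-\eps^2\\
&-\eps^2&
\end{pmatrix}.
\end{equation}
The unknowns are ordered lexicographically. Being symmetric and strictly
diagonally dominant with positive diagonal, $A$ has a Cholesky factorisation
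$A=LL^T$, where $L=[l(i,j)]$ is lower triangular with positive diagonal.

MacLachlan and Madden \cite[\S4.1]{MaMa13} found that computing $L$ can be slow
when $\eps$ is small, and traced this to entries that are subnormal
floating-point numbers. Nhan and Madden \cite[Thm.~1]{NhMa15} then located the
small entries. They sort the fill-in into levels $k=1,\dots,N-1$ according to
an explicit block pattern. Their theorem says that, when $\delta=\eps/h$ is
small, an entry of level $k$ is bounded in magnitude, from above and below, by
multiples of $h\delta^{2(k+1)}$ that are independent of $N$ and $\eps$. Their
argument follows the factorisation algorithm column by column. It uses one
induction for the subdiagonal blocks and another for the diagonal blocks, and
is repeated in each block row. Along the way it has to estimate sums whose
length grows with $N$.

Our aim is to prove the theorem without following the algorithm. Set
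\begin{equation}\label{eq:lambda}
\lambda=\beta^2+\delta^2,\qquad \Lambda=B+4\delta^2 .
\end{equation}
We show that, for all $N$ and $\eps$, each fill-in entry of level $k$ satisfies
\begin{equation}\label{eq:main}
\frac{h\,\delta^{2(k+1)}}{\Lambda^{k+1/2}}
\;\le\; -l(i,j)\;\le\;
\frac{h\,\delta^{2(k+1)}}{\lambda^{k+1/2}} .
\end{equation}
The idea is that such an entry is a multiple of a single value of the solution
of a discrete Dirichlet problem. One comparison argument then gives the
pattern, the signs and both bounds, in all blocks at once.

The ingredients are not new. The identity $L=AL^{-T}$, from which we start, is
familiar from factorised approximate inverses \cite{BeMeTu96}, and barrier
functions are a standard tool for \eqref{eq:pde}; see, e.g., \cite{Linss10}.
Closest in spirit is the work of Qian and Sapatnekar \cite{QiSa06}, who
interpret the triangular factor of a symmetric diagonally dominant M-matrix in
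terms of hitting probabilities of random walks. The vector $v$ used below is
also such a probability. Levels of fill are described in
\cite[\S10.3.3]{Saad03}. The relation of fill-in to paths in the graph of $A$
is due to Rose and Tarjan \cite{RoTa78} and, for levels, to Hysom and Pothen
\cite{HyPo01}. General decay theorems for inverses and triangular factors
\cite{DeMoSm84,BeTu00,KrStWe15} give upper bounds in terms of distance from the
diagonal, whereas here we need two-sided bounds inside the band. Our
contribution is to apply the maximum principle to the columns of $L^{-T}$, with
barriers that yield \eqref{eq:main}. The proof uses no result from these works.

Section~\ref{sec:magnitude} contains the proof. In
Section~\ref{sec:distribution} we use \eqref{eq:main} to count the entries
below a given threshold, and Section~\ref{sec:conclusions} concludes.

\section{Cholesky factorisation on a uniform mesh}

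\subsection{The magnitude of the fill-in entries}\label{sec:magnitude}

Let $m=N-1$. For $1\le s,t\le m$, we identify the mesh point $(sh,th)$ with the
node $(s,t)$ and with its number $(t-1)m+s$. We write $q\sim p$ if the nodes
$p$ and $q$ are horizontal or vertical neighbours, and $b_p$ for the value of
$b$ at $p$. Then \eqref{eq:stencil} reads
\begin{equation}\label{eq:A}
h^{-2}(Az)_p=(b_p+4\delta^2)z_p-\delta^2\sum_{q\sim p}z_q .
\end{equation}

The pattern to be established is that of \cite{NhMa15}. In $m\times m$ blocks,
\begin{subequations}\label{eq:pattern}
\begin{equation}
L=\begin{pmatrix}
M&&&\\ P&Q&&\\ &\ddots&\ddots&\\ &&P&Q
\end{pmatrix},\qquad
M=\begin{pmatrix}
*&&&\\ \lv0&*&&\\ &\ddots&\ddots&\\ &&\lv0&*
\end{pmatrix},
\end{equation}
\begin{equation}
P=\begin{pmatrix}
\lv0&\lv1&\lv2&\cdots&\lv{m-1}\\
&\lv0&\lv1&\cdots&\lv{m-2}\\
&&\ddots&\ddots&\vdots\\
&&&\lv0&\lv1\\
&&&&\lv0
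\end{pmatrix},\qquad
Q=\begin{pmatrix}
*&&&&\\
\lv0&*&&&\\
\lv3&\lv0&*&&\\
\vdots&\ddots&\ddots&\ddots&\\
\lv m&\cdots&\lv3&\lv0&*
\end{pmatrix}.
\end{equation}
\end{subequations}
Here $*$ marks a diagonal entry, $\lv0$ an entry with $i\sim j$, and $\lv k$,
for $k\ge1$, a fill-in entry of level $k$. Blank entries are zero. Thus
position $(r,s)$ has level $s-r$ in $P$ if $r<s$, and level $r-s+1$ in $Q$ if
$r\ge s+2$. Blocks with the same name share a pattern, not their values.

We fix a node $j=(s,t)$ and determine column $j$ of $L$.

\paragraph{A Dirichlet problem.}
Let $v=l(j,j)L^{-T}e_j$, where $e_j$ is the $j$th unit vector. Then
$Av=l(j,j)Le_j$, that is,
\begin{equation}\label{eq:column}
l(j,j)\,l(i,j)=(Av)_i\qquad\text{for all }i.
\end{equation}
Since $L$ is lower triangular and $L^{-T}$ is upper triangular,
\begin{equation}\label{eq:dirichlet}
(Av)_p=0\quad(p<j),\qquad v_j=1,\qquad v_p=0\quad(p>j).
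\end{equation}
This problem obeys a maximum principle: \emph{if $z_p=0$ for $p\ge j$ and
$(Az)_p\ge0$ for $p<j$, then $z\ge0$.} Indeed, a negative minimum $z_p$ would
have $p<j$ and $\sum_{q\sim p}z_q\ge4z_p$, and then \eqref{eq:A} would give
$(Az)_p\le h^2b_pz_p<0$.

\paragraph{Two barriers.}
Label the nodes $p\le j$ as follows. Put $d(j)=0$ and, if $p<j$ lies in mesh
column $r$, put
\[
d(p)=\begin{cases}s-r,& r<s,\\ r-s+1,& r\ge s.\end{cases}
\]
Let $\Gamma$ be the set of nodes $p$ with $j-m\le p\le j$. For example, when
$m=7$ and $j=(4,3)$ the labels are these, with $\Gamma$ boxed:
\[
\begin{array}{l|ccccccc}
\text{row }3&\boxed3&\boxed2&\boxed1&\boxed0&\cdot&\cdot&\cdot\\[2pt]
\text{row }2&3&2&1&\boxed1&\boxed2&\boxed3&\boxed4\\[2pt]
\text{row }1&3&2&1&1&2&3&4
\end{array}
\]
A node $p<j$ has at most one neighbour with a smaller label, and that label is
$d(p)-1$. If $d(p)=1$, this neighbour can only be $j$; otherwise it is the
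horizontal neighbour on the side of column $s$. Moreover, if $p\in\Gamma$, this
neighbour exists and lies in $\Gamma$, because $\Gamma$ is a path on which $d$
is the distance from $j$. Define
\[
w^+_p=(\delta^2/\lambda)^{d(p)}\quad(p\le j),\qquad
w^-_p=(\delta^2/\Lambda)^{d(p)}\quad(p\in\Gamma),
\]
and let both vectors vanish elsewhere. As $\delta^2<\lambda$, the two facts
about neighbours give, for every $p<j$,
\[
\delta^2\sum_{q\sim p}w^+_q\le(\lambda+3\delta^2)\,w^+_p,\qquad
\delta^2\sum_{q\sim p}w^-_q\ge\Lambda\,w^-_p ,
\]
the second inequality being trivial for $p\notin\Gamma$. Since
$\lambda+3\delta^2\le b_p+4\delta^2\le\Lambda$, it follows from \eqref{eq:A}
that $(Aw^-)_p\le0\le(Aw^+)_p$ for $p<j$. Both barriers agree with $v$ for
$p\ge j$. The maximum principle, applied to $w^+-v$ and to $v-w^-$, therefore
gives $w^-\le v\le w^+$. In particular, $0\le v\le1$ and
\begin{equation}\label{eq:v}
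(\delta^2/\Lambda)^{d(p)}\le v_p\le(\delta^2/\lambda)^{d(p)}
\qquad\text{for }p\in\Gamma.
\end{equation}

\paragraph{Reading off the column.}
At most two neighbours of $j$ precede it, so \eqref{eq:column} with $i=j$ gives
$b_j+2\delta^2\le h^{-2}l(j,j)^2\le b_j+4\delta^2$. Hence
\begin{equation}\label{eq:diag}
h\sqrt\lambda\le l(j,j)\le h\sqrt\Lambda .
\end{equation}
For $i>j$, \eqref{eq:column} becomes
\[
-l(i,j)=\frac{\eps^2}{l(j,j)}\sum_{q\sim i,\;q\le j}v_q .
\]
Only two nodes can occur in the sum: the left neighbour of $i$, if that is $j$,
and the node $i-m$ below $i$. If $i\sim j$, the sum consists of $v_j=1$ and at
most one other term, so
\begin{equation}\label{eq:level0}
\frac{\eps^2}{h\sqrt\Lambda}\le-l(i,j)\le\frac{2\eps^2}{h\sqrt\lambda}.
\end{equation}
If $i\not\sim j$, the sum is empty, and $l(i,j)=0$, unless $1\le i-m<j$. In that
case $i-m\in\Gamma$ and $-l(i,j)=\eps^2v_{i-m}/l(j,j)$, so \eqref{eq:v} and
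\eqref{eq:diag} give \eqref{eq:main} with $k=d(i-m)$. This case arises in
exactly two ways:
\begin{itemize}
\item $i=(r,t+1)$ with $r<s$. This is position $(r,s)$ of a block $P$, and $k=s-r$.
\item $i=(r,t)$ with $t\ge2$ and $r\ge s+2$. This is position $(r,s)$ of a block
$Q$, and $k=r-s+1$.
\end{itemize}
These are the positions and levels in \eqref{eq:pattern}, and the proof of the
following theorem is complete.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $\eps>0$, and let $A$ be the matrix \eqref{eq:stencil} in
lexicographic order, with $0<\beta^2\le b\le B$. Its Cholesky factor $L$ has
the pattern \eqref{eq:pattern}. The diagonal entries satisfy \eqref{eq:diag},
the entries marked $\lv0$ satisfy \eqref{eq:level0}, and the entries of level
$k=1,\dots,m$ satisfy \eqref{eq:main}. In particular, if $\eps\le h$, then the
first two kinds of entry are of exact order $h$ and $\eps^2/h$, respectively,
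and every entry of level $k$ satisfies
\begin{equation}\label{eq:order}
C_0\,h\delta^{2(k+1)}\le|l(i,j)|\le C_1\,h\delta^{2(k+1)},
\qquad C_0=(B+4)^{-k-1/2},\quad C_1=\beta^{-2k-1}.
\end{equation}
\end{theorem}

The constants in \eqref{eq:order} are independent of $N$, $\eps$ and the
position of the entry, so the theorem contains \cite[Thm.~1]{NhMa15}. The order
notation used there does not display a dependence on $k$, but this dependence
cannot be removed. To see why, let $R=|l(i,j)|/(h\delta^{2(k+1)})$ for an entry
of level $k$. If $b\equiv2$, then \eqref{eq:main} gives $R\le2^{-k}$, however
small $\delta$ is. If $b\equiv1$ and $\delta\le1$, it gives
\[
e^{-(4k+2)\delta^2}\le R\le2^{-k\delta^2}.
\]
So, for $b\equiv1$ and $\delta\le 1$, one pair of constants serves for all
levels precisely when $N\delta^2$ stays bounded.

\subsection{Distribution of fill-in entries in a floating-point setting}
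\label{sec:distribution}

To see how many entries of the exact factor fall below the range of a
floating-point format, we count the entries of each level. The count is that of
\cite[\S2.2]{NhMa15}.

\begin{lemma}\label{lem:count}
For $1\le p\le m$, at most $(m-1)(m-p+1)^2$ entries of $L$ have level $p$ or
higher, with equality if $p\ge3$.
\end{lemma}
\begin{proof}
Level $k$ occurs $m-k$ times in $P$. It occurs $m-k+1$ times in $Q$ if $k\ge3$,
and not at all otherwise. There are $m-1$ blocks of each kind, and
$\sum_{k=p}^m(2(m-k)+1)=(m-p+1)^2$.
\end{proof}

The two bounds in \eqref{eq:main} are $F_\Lambda(k)$ and $F_\lambda(k)$, where
$F_\mu(k)=h\sqrt\mu\,(\delta^2/\mu)^{k+1}$. Both decrease with $k$, so
Theorem~\ref{thm:main} and Lemma~\ref{lem:count} give the following.

\begin{theorem}\label{thm:count}
Under the assumptions of Theorem~\ref{thm:main}, let $\tau>0$ and
$3\le p\le m$. The number of fill-in entries of magnitude less than $\tau$ is
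at least $(m-1)(m-p+1)^2$ if $F_\lambda(p)<\tau$, and at most
$(m-1)(m-p+1)^2$ if $F_\Lambda(p-1)\ge\tau$.
\end{theorem}

As an example, take $b\equiv1$ and $N=512$. In double precision, the smallest
positive normal number is $2^{-1022}$ and the smallest positive subnormal
number is $2^{-1074}$. For $\eps=10^{-6}$, both conditions in
Theorem~\ref{thm:count} hold with $p=46$ for the first threshold, and with
$p=48$ for the second. Hence exactly $510\cdot464^2=109{,}800{,}960$ fill-in
entries lie below $2^{-1074}$, and a further
$510\,(466^2-464^2)=948{,}600$ lie in the subnormal range. These are the
numbers reported in \cite[Table~1]{NhMa15}.

For $\eps=10^{-3}$ the constants matter. Here $h\delta^{2(k+1)}>2^{-998}$ for
every $k\le m$, so the order of magnitude alone suggests that no entry is below
$2^{-1022}$. Yet the same table reports $6{,}320{,}575$ entries that are
subnormal or flushed to zero. Theorem~\ref{thm:count} is consistent with this:
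since $F_\lambda(446)<2^{-1022}\le F_\Lambda(340)$, the number of fill-in
entries below $2^{-1022}$ is between $2{,}221{,}560$ and $14{,}912{,}910$.

\section{Conclusions}\label{sec:conclusions}

On a uniform mesh with lexicographic ordering, each fill-in entry of $L$ is a
multiple of one value of the solution of \eqref{eq:dirichlet}. Two geometric
barriers for that problem prove the theorem of Nhan and Madden, with explicit
constants and with no restriction on $\eps/h$ in \eqref{eq:main}.

Our results concern the exact factor; we have not analysed rounding errors.
Nor have we treated layer-adapted meshes, which are studied numerically in
\cite[\S2.3]{NhMa15}. The relations \eqref{eq:column} and \eqref{eq:dirichlet}
hold for any symmetric positive definite matrix, so the main task in such an
extension would be to find suitable barriers.

\end{document}
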